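\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,mathrsfs,bm,url}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{example}{Example}

\newcommand{\Root}{\textit{Root}}
\newcommand{\Dom}{\textit{Dom}}
\newcommand{\Sub}{\textit{Sub}}
\newcommand{\Sel}{\textit{Sel}}

\title{A Short Proof That Disjunctive TGDs Reduce to TGDs\\
under Conjunctive Query Answering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuple-generating dependencies (TGDs) and their disjunctive extension are two
basic languages for ontology-mediated query answering. Zhang and Jiang showed
that every finite set of (equality-free) disjunctive TGDs can be replaced by a
finite set of TGDs, with auxiliary relation symbols, that gives the same answers
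to all conjunctive queries on all databases over the original schemas. In this
paper, we give a short and self-contained proof of their theorem. It rests on
an explicit translation that turns the choice of a disjunct into an existential
variable, and it needs no encoding of formulas or queries. We also derive their
characterization for unions of conjunctive queries.
\end{abstract}

\section{Introduction}

Existential rules originated as integrity constraints for relational databases
\citep{AHV95}, and now also serve as ontology languages. In ontology-mediated
query answering (OMQA), one asks whether a query follows from a database and a
set of such rules. The basic rules are the tuple-generating dependencies (TGDs).
Disjunctive TGDs (DTGDs) allow alternatives in the head, and it is natural to
ask what these alternatives add.

The question has two readings. For the \emph{data expressive power}, the query
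is fixed along with the rules. Here disjunction adds nothing, since TGDs
express every recursively enumerable class of databases that is closed under
homomorphisms \citep{RT15}. For the \emph{program expressive power}
\citep{AGP14,ZZY16}, one rule set has to serve all queries, and the rules cannot
see which query will be asked. \citet{ZJ22} settled this case. They proved that
DTGDs and TGDs define the same ontologies for conjunctive queries (CQs). For
unions of CQs (UCQs), they deduced that the disjunctions can be removed exactly
when the ontology admits query constructivity. These results, Theorems~8 and~13
of the preprint version, are the subject of the present paper.

The original proof, which is the only one we know of, has four stages. It
develops a nondeterministic chase on ground clauses and proves it sound and
complete. It simulates this chase by TGDs working on codes of atoms and clauses.
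It then uses further TGDs to compute disjunctive normal forms, to generate the
codes of all CQs, and to match the two. Lastly, it decodes the entailed queries
into a universal model by a construction of \citet{ZZY16}. Several of these TGD
programs are specified only by their intended behavior.

Our contribution is a proof that dispenses with all four stages. Firstly, we
give a translation consisting of nine rule schemata, each written out in full.
It attaches a \emph{world} to every fact, and replaces a disjunction with the
statement that the current world is \emph{selected} from several of its
extensions. Secondly, we verify the translation in three short lemmas that use
only the definition of a model. Queries need not be generated, because an
operation that preserves facts and fixes constants preserves every CQ.

\section{Preliminaries}

We work in the framework of \citet{ZJ22}, and recall the part that we need.

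\paragraph{Databases and Instances}
Let $T$ be the disjoint union of two countably infinite sets, the
\emph{constants} and the \emph{nulls}. A \emph{schema} $\mathscr S$ is a set of
relation symbols with arities. An \emph{$\mathscr S$-fact} is an expression
$R(t_1,\dots,t_n)$ where $R\in\mathscr S$ has arity $n\ge0$ and
$t_1,\dots,t_n\in T$. An \emph{instance} is a possibly infinite set of facts,
and a \emph{database} is a finite, null-free instance.

\paragraph{Queries}
A \emph{Boolean CQ} (BCQ) $q$ is the existential closure of a finite, nonempty
conjunction of relational atoms over variables and constants. An
\emph{assignment} maps variables to $T$, and is extended to constants by the
identity. We write $I\models q$ if some assignment, called a \emph{match}, sends
every atom of $q$ into the instance $I$. A \emph{Boolean UCQ} is a sentence
built from atoms by $\wedge$, $\vee$ and $\exists$. The two classes of queries
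are denoted by $\mathsf{CQ}$ and $\mathsf{UCQ}$.

\paragraph{Existential Rule Languages}
A \emph{DTGD} is the universal closure of a formula
\begin{equation}\label{eq:dtgd}
\phi(\bm x,\bm y)\rightarrow
\exists\bm z\,\bigl(\psi_1(\bm x,\bm z)\vee\dots\vee\psi_k(\bm x,\bm z)\bigr)
\end{equation}
where $k\ge1$, the \emph{body} $\phi$ and the $\psi_i$ are conjunctions of
relational atoms over variables, and all variables of $\bm x$ occur in $\phi$.
The body may be empty. A \emph{TGD} is a DTGD with $k=1$. An instance $I$ is a
\emph{model} of~\eqref{eq:dtgd} if every assignment to $\bm x,\bm y$ that sends
$\phi$ into $I$ can be extended to $\bm z$ so that it sends some $\psi_i$ into
$I$. For a database $D$ and a set $\Sigma$ of DTGDs, a model of $D\cup\Sigma$ is
a model of $\Sigma$ that contains $D$. We write $D\cup\Sigma\vDash q$ if $q$
holds in all such models.

\paragraph{OMQA-ontologies}
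Let $\mathscr D$ and $\mathscr Q$ be disjoint schemas, and let $\mathcal Q$ be
$\mathsf{CQ}$ or $\mathsf{UCQ}$. Consider the pairs $(D,q)$ in which $D$ is a
nonempty $\mathscr D$-database and $q\in\mathcal Q$ is a query over $\mathscr Q$
whose constants occur in $D$. Those with $D\cup\Sigma\vDash q$ form the
OMQA$[\mathcal Q]$-ontology over $(\mathscr D,\mathscr Q)$ \emph{defined by}
$\Sigma$. It is a \emph{DTGD$[\mathcal Q]$-ontology} if $\Sigma$ is a finite set
of DTGDs. Note that $\Sigma$ may use symbols outside $\mathscr D\cup\mathscr Q$.

\section{TGDs}

In this section, we remove disjunctions for CQs and then turn to UCQs.

\subsection{Characterization for CQ-answering}

\begin{thm}[\citealp{ZJ22}]\label{thm:cq}
For each DTGD$[\mathsf{CQ}]$-ontology there is a finite set of TGDs that
defines it.
\end{thm}

The idea is as follows. Suppose the body of~\eqref{eq:dtgd} is matched in a
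model $W$. Choose witnesses for the head, and let $U_i$ be $W$ with the atoms of
$\psi_i$ added. Then $W$ equals one of $U_1,\dots,U_k$. This can be said without
disjunction: \emph{there exists a selector that returns $W$ on input
$U_1,\dots,U_k$}. We will not try to force a selector to return one of its
inputs. We ask only that it be total and idempotent and that it preserve facts,
and these three conditions are TGDs.

Fix a finite, nonempty set $\Sigma$ of DTGDs over a finite schema $\mathscr S$.
By repeating disjuncts, we may assume that all heads have the same number $k$ of
disjuncts. We introduce fresh symbols $\Root$ and $\Dom$ (unary), $\Sub$
(binary), $\Sel$ (of arity $k+2$), and an $(n+1)$-ary symbol $\hat R$ for each
$n$-ary $R\in\mathscr S$.

The atom $\hat R(w,\bm x)$ says that $R(\bm x)$ holds in the world $w$, and
$\Sub(w,u)$ says that $u$ extends $w$. The database and the query refer to a
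root world. For all $R\in\mathscr S$, we take
\begin{align}
&\rightarrow\exists w\,\Root(w) \label{eq:root}\\
\Root(w)\wedge R(\bm x)&\rightarrow\hat R(w,\bm x) \label{eq:in}\\
\Root(w)\wedge\hat R(w,\bm x)&\rightarrow R(\bm x) \label{eq:out}\\
\Sub(w,u)\wedge\hat R(w,\bm x)&\rightarrow\hat R(u,\bm x). \label{eq:sub}
\end{align}
The symbol $\Dom$ serves only to give every universal variable an occurrence in
the body. Write $\Dom(x_1,\dots,x_m)$ for $\bigwedge_j\Dom(x_j)$. For each fresh
symbol $S$ other than $\Dom$, we take
\begin{equation}\label{eq:dom}
S(\bm x)\rightarrow\Dom(\bm x).
\end{equation}
The atom $\Sel(s,x_1,\dots,x_k,z)$ says that the selector $s$ returns $z$ on
input $x_1,\dots,x_k$. The three conditions on selectors are
\begin{align}
\Dom(s,x_1,\dots,x_k)&\rightarrow\exists z\,\Sel(s,x_1,\dots,x_k,z)
\label{eq:total}\\
\Dom(s,x)&\rightarrow\Sel(s,x,\dots,x,x) \label{eq:idem}\\
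\bigwedge_{i=1}^k\hat R(x_{i0},\dots,x_{in})\wedge
\bigwedge_{j=0}^n\Sel(s,x_{1j},\dots,x_{kj},z_j)
&\rightarrow\hat R(z_0,\dots,z_n) \label{eq:pres}
\end{align}
with one copy of~\eqref{eq:pres} for each $n$-ary $R\in\mathscr S$. This last
rule applies $s$ to $k$ facts position by position, including the position of
the world.

Finally, let $\varphi^w$ denote the conjunction $\varphi$ with every atom
$R(\bm t)$ replaced by $\hat R(w,\bm t)$. For each DTGD~\eqref{eq:dtgd} in
$\Sigma$, using new variables $w,s,u_1,\dots,u_k$, we take
\begin{equation}\label{eq:branch}
\Dom(w)\wedge\phi^w\rightarrow\exists s\,u_1\cdots u_k\,\bm z\,
\Bigl(\Sel(s,u_1,\dots,u_k,w)\wedge
\bigwedge_{i=1}^k\bigl(\Sub(w,u_i)\wedge\psi_i^{u_i}\bigr)\Bigr).
\end{equation}
Let $\Sigma^\ast$ be the finite set of TGDs \eqref{eq:root}--\eqref{eq:branch}.

\begin{example}
Let $\Sigma=\{P(x,y)\rightarrow Q(x)\vee Q(y)\}$ and $D=\{P(a,b)\}$. They entail
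$\exists x\,Q(x)$, but neither $Q(a)$ nor $Q(b)$. In a model of
$D\cup\Sigma^\ast$ with root $r$, rule~\eqref{eq:branch} provides
$\hat Q(u_1,a)$, $\hat Q(u_2,b)$ and $\Sel(s,u_1,u_2,r)$. By~\eqref{eq:total}
there is a $t$ with $\Sel(s,a,b,t)$. Then~\eqref{eq:pres} gives $\hat Q(r,t)$,
and~\eqref{eq:out} gives $Q(t)$.
\end{example}

Given an instance $J$ and $w\in T$, we denote the content of the world $w$ by
\[
J_w=\{R(\bm t): R\in\mathscr S\text{ and }\hat R(w,\bm t)\in J\}.
\]
The first lemma gives the soundness of the translation.

\begin{lem}\label{lem:sound}
For every $\mathscr S$-instance $I$ that is a model of $\Sigma$, there is a
model $J$ of $\Sigma^\ast$ whose $\mathscr S$-facts are exactly those of $I$.
\end{lem}

\begin{proof}
Fix $r\in T$ and a surjection $\pi:T\rightarrow\{1,\dots,k\}$. Let $F$ be the
set of all $\mathscr S$-facts, which is a model of $\Sigma$. We obtain $J$ from
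$I$ by interpreting the fresh symbols as follows:
\begin{enumerate}
\item $J_r=I$, and $J_w=F$ for all $w\ne r$;
\item $\Root$ holds of $r$ only, and $\Dom$ holds of all elements of $T$;
\item $\Sub(w,u)$ holds iff $J_w\subseteq J_u$;
\item $\Sel(s,t_1,\dots,t_k,t)$ holds iff $t=t_{\pi(s)}$.
\end{enumerate}
Rules \eqref{eq:root}--\eqref{eq:idem} hold by definition. Whenever the body
of~\eqref{eq:pres} is satisfied, its head coincides with the $\pi(s)$-th
$\hat R$-fact of the body. For~\eqref{eq:branch}, take an assignment that sends
$\phi$ into $J_w$. Since $J_w$ is $I$ or $F$, it is a model of $\Sigma$, so an
extension of the assignment to $\bm z$ sends some $\psi_i$ into $J_w$. Choose
$s$ with $\pi(s)=i$, let $u_i=w$, and for $j\ne i$ let $u_j$ be any element
other than $r$. Then $\Sel(s,u_1,\dots,u_k,w)$ holds. The $i$-th of the
remaining conjuncts holds because $u_i=w$, and the others hold because
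$J_{u_j}=F$.
\end{proof}

The next lemma is where we need the query to be conjunctive.

\begin{lem}\label{lem:select}
Let $J$ be a model of $\Sigma^\ast$ containing $\Sel(s,u_1,\dots,u_k,w)$, and
let $q$ be a BCQ over $\mathscr S$. If $J_{u_i}\models q$ for all $i$, then
$J_w\models q$.
\end{lem}

\begin{proof}
Let $h_i$ be a match of $q$ in $J_{u_i}$, and let $t$ be a variable or constant
occurring in an atom of $q$. By~\eqref{eq:dom}, $\Dom$ holds of $s$ and of each
$h_i(t)$. By~\eqref{eq:total}, we can thus choose $h(t)$ such that
\[
\Sel(s,h_1(t),\dots,h_k(t),h(t))\in J.
\]
If $t$ is a constant, then $h_i(t)=t$ for all $i$, and~\eqref{eq:idem} lets us
choose $h(t)=t$. For each atom $R(\bm t)$ of $q$, we have
$\hat R(u_i,h_i(\bm t))\in J$ for all $i$, and hence $\hat R(w,h(\bm t))\in J$
by~\eqref{eq:pres}. So $h$ is a match of $q$ in $J_w$.
\end{proof}

To get completeness, we follow a fair branch of worlds in which the query stays
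false.

\begin{lem}\label{lem:complete}
Let $D$ be an $\mathscr S$-database and $q$ a BCQ over $\mathscr S$. If $q$
fails in a model $J$ of $D\cup\Sigma^\ast$, then $q$ fails in some model of
$D\cup\Sigma$.
\end{lem}

\begin{proof}
There are countably many pairs $(\sigma,h)$ where $\sigma\in\Sigma$ and $h$ is
an assignment to the universal variables of $\sigma$. List them as
$(\sigma_m,h_m)_{m\ge0}$ so that each occurs infinitely often. We choose
$w_0,w_1,\dots\in T$ such that, for all $m$,
\[
\Dom(w_m)\in J,\qquad J_{w_m}\not\models q,\qquad J_{w_m}\subseteq J_{w_{m+1}}.
\]
By~\eqref{eq:root} and~\eqref{eq:dom}, some $w_0$ satisfies $\Root$ and $\Dom$.
By~\eqref{eq:in} and~\eqref{eq:out}, $J_{w_0}$ is the set of $\mathscr S$-facts
of $J$. It therefore contains $D$ and falsifies $q$.

Suppose $w_m$ has been chosen, and write $\sigma_m$ in the form~\eqref{eq:dtgd}.
If $h_m$ does not send $\phi$ into $J_{w_m}$, let $w_{m+1}=w_m$. Otherwise,
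\eqref{eq:branch} provides a fact $\Sel(s,u_1,\dots,u_k,w_m)\in J$ such that,
for every $i$, $\Sub(w_m,u_i)\in J$ and an extension of $h_m$ sends $\psi_i$
into $J_{u_i}$. By Lemma~\ref{lem:select}, $q$ fails in some $J_{u_i}$. Let
$w_{m+1}$ be this $u_i$. The other two conditions follow from~\eqref{eq:dom}
and~\eqref{eq:sub}.

Let $I=\bigcup_m J_{w_m}$, which contains $D$. Every finite subset of $I$ lies
in $J_{w_m}$ for all large $m$. In particular, $I\not\models q$. Suppose $h$
sends the body of $\sigma\in\Sigma$ into $I$. Then it sends the body into
$J_{w_m}$ for some $m$ with $(\sigma_m,h_m)=(\sigma,h)$, and so an extension of
$h$ sends a disjunct of the head into $J_{w_{m+1}}\subseteq I$. Thus $I$ is a
model of $\Sigma$.
\end{proof}

By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, a BCQ over $\mathscr S$ fails
in some model of $D\cup\Sigma$ iff it fails in some model of
$D\cup\Sigma^\ast$. We have thus proved:

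\begin{prop}\label{prop:main}
Let $D$ be a database and $q$ a BCQ, both over $\mathscr S$. Then
$D\cup\Sigma\vDash q$ iff $D\cup\Sigma^\ast\vDash q$.
\end{prop}

Theorem~\ref{thm:cq} is trivial for an empty defining set $\Sigma$. Otherwise it
follows by letting $\mathscr S$ consist of $\mathscr D$, $\mathscr Q$ and the
symbols of $\Sigma$.\footnote{If $\mathscr D$ or $\mathscr Q$ is infinite, let
$\mathscr S$ consist of the symbols of $\Sigma$ only, and take the fresh symbols
outside $\mathscr D\cup\mathscr Q$. A symbol in $\mathscr D\setminus\mathscr S$
occurs in no rule and no query, so its facts can be ignored. A symbol in
$\mathscr Q\setminus\mathscr S$ occurs in no rule and no database, so it can be
left empty, and a BCQ that uses it is entailed under neither $\Sigma$ nor
$\Sigma^\ast$.}

\subsection{Characterization for UCQ-answering}

An OMQA$[\mathsf{UCQ}]$-ontology $O$ \emph{admits query constructivity} if,
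whenever $(D,p\vee q)\in O$, at least one of $(D,p)$ and $(D,q)$ is in $O$.

\begin{thm}[\citealp{ZJ22}]\label{thm:ucq}
Let $O$ be a DTGD$[\mathsf{UCQ}]$-ontology. Then some finite set of TGDs defines
$O$ iff $O$ admits query constructivity.
\end{thm}

The reduction to Theorem~\ref{thm:cq} is that of Zhang and Jiang. For the other
direction we use, in place of the chase, the classical closure of TGDs under
direct products \citep[see][]{Fagin82}.

\begin{proof}
``Only-if'': Let $\Gamma$ be a set of TGDs, and let $I_1$ and $I_2$ be models of
$D\cup\Gamma$ that falsify $p$ and $q$, respectively. Take a bijection
$f:T^2\rightarrow T$ with $f(c,c)=c$ for all constants $c$, and let
\[
I=\{R(f(a_1,b_1),\dots,f(a_n,b_n)):R(\bm a)\in I_1\text{ and }R(\bm b)\in I_2\}.
\]
Then $D\subseteq I$. The two components of $f^{-1}$ fix all constants and send
$I$ into $I_1$ and $I_2$, respectively, so $I$ falsifies $p\vee q$. They also
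turn a match of a rule body in $I$ into matches in $I_1$ and $I_2$. Pairing the
resulting head witnesses by $f$ gives witnesses in $I$. Hence $I$ is a model of
$\Gamma$, and $D\cup\Gamma\nvDash p\vee q$.

``If'': Let $\Sigma$ be a finite set of DTGDs defining $O$.
Theorem~\ref{thm:cq} gives a finite set $\Gamma$ of TGDs whose
OMQA$[\mathsf{UCQ}]$-ontology $O'$ agrees with $O$ on BCQs. By the first part,
$O'$ also admits query constructivity. Write a Boolean UCQ $q$ as a disjunction
$q_1\vee\dots\vee q_m$ of BCQs.\footnote{Equality atoms, if allowed in $q$, can
be eliminated from each disjunct by substitution. This leaves a BCQ, a true
sentence or a false sentence. The ontologies agree in the last two cases as
well, since $D\cup\Sigma$ and $D\cup\Gamma$ both have models.}
Each of $O$ and $O'$ contains $(D,q)$ iff it contains some $(D,q_i)$, provided
the constants of $q$ occur in $D$; otherwise neither contains $(D,q)$. Hence
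$O=O'$.
\end{proof}

\section{Conclusion and Related Work}

We have reproved that finite sets of DTGDs and of TGDs have the same program
expressive power for CQs, together with the criterion for UCQs. The translation
has at most $|\Sigma|+5|\mathscr S|+6$ rules. Like the original one, it is not
designed to preserve guardedness or chase termination. \citet{ZJ22} also state
characterizations concerning the removal of equalities and definability by
linear TGDs. These are separate results, which we neither use nor
reprove.\footnote{As worded in the preprint (Theorem~17), the second appears to
need an amendment. It asks for a tree automaton over a finite alphabet that
accepts a tree representation of every BCQ entailed by a single fact, which
bounds the treewidth of these queries. However, $P(a)$ and
$P(x)\rightarrow E(x,x)$ entail all clique queries over $E$.}

The closest earlier technique is that of \citet{BCKRT21}. They remove
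disjunctions from a restricted form of rule sets by representing possible worlds
as nulls and passing the acceptance of a single goal back to the initial world.
Our use of worlds follows theirs. What we add are the selectors, which carry the
witnesses of an arbitrary CQ back to the root. The worlds of
Lemma~\ref{lem:sound} in which everything holds resemble the dummy facts used to
turn a given UCQ into a CQ \citep{GP03,BBP18}. For databases without rules,
\citet{Wijsen} showed that OR-sets can be replaced by marked nulls while keeping
the answers to CQs.

The other ingredients have classical sources. Lemma~\ref{lem:select} adapts the
fact that polymorphisms preserve CQs \citep[see][]{JCG97}, and
rule~\eqref{eq:total} plays the role of the mixing lemma for Boolean-valued
models \citep{Bell05}. The fair branch in Lemma~\ref{lem:complete} is the usual
one from completeness proofs for tableaux and the disjunctive chase. Similar
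trees of extensions underlie dynamical proofs in coherent logic \citep{CLR01}.

\end{document}
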